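# A Square-Root Law for Federated Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Federated Thompson sampling* (FTS) lets agents collaborate in *Bayesian optimization* (BO) by sending a sample from their Gaussian process posterior in place of their raw data. Its regret bound tolerates heterogeneous agents, but it does not improve as agents are added. This paper determines how much improvement the messages of FTS permit. Suppose that each of $N$ agents holds $\tau$ observations of the target's objective at private, uniformly random inputs. The raw data amount to $N\tau$ observations, whereas the Thompson samples are worth only $\tau\sqrt N$. We (a) give an aggregation rule that attains the regret corresponding to $\tau\sqrt N$ observations, (b) prove that no algorithm has a better exponent, for all $N$ with Matérn kernels and for $N\le\tau^2$ with the squared exponential kernel, and (c) extend the Matérn lower bound, for fixed $\tau$, to agents that follow an arbitrary common adaptive policy.

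## 1 Introduction

In *federated BO* (FBO), a target agent optimizes a black-box function with help from other agents who keep their raw data. Dai, Low and Jaillet [4] introduced this setting together with FTS. Each agent represents its *Gaussian process* (GP) posterior with *random Fourier features* (RFF) and sends one sampled weight vector. The target occasionally queries the maximizer of a received sample. The analysis in [4] shows that the target has no regret however different the other agents are. It deliberately leaves aside whether those agents help.

This raises a question about the messages themselves. Suppose that all agents have the target's objective and that the target may process their messages in any way. Can it do as well as with their raw data? In a regular parametric model, one posterior sample loses only a constant factor of efficiency [15], which suggests that it can. In a nonparametric model, the average of local posterior samples converges no faster than a single local posterior [14], which suggests that additional agents are useless.

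We show that the answer is the geometric mean of these two possibilities. **The Thompson samples of $N$ agents with $\tau$ observations each are worth $\tau\sqrt N$ observations.**

Three challenges arise. Firstly, each message is shrunk towards the prior by an operator that depends on the agent's private inputs, so the target cannot undo the shrinkage message by message. We invert the *expected* shrinkage with a suitable regularization (Section 3). Secondly, private inputs make each message a mixture of Gaussians, and a lower bound must cover its nonlinear statistics. We use a leave-one-out argument to show that the message locates an input only up to a smooth density. Thirdly, an adaptive agent can make its inputs depend arbitrarily on its observations. We show that the conditional laws of its data given the message still lie near a low-dimensional space, and we construct objectives that this space cannot detect.

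Section 4 states the results, and the appendices contain the proofs.

## 2 Background

**Kernels and Regret.** The domain is $\mathcal X=[0,1]^D$. The kernel $k$ has $k(x,x)=1$ and length scale $l$. It is either the *squared exponential* (SE) kernel $\exp(-\|x-x'\|^2/(2l^2))$ or a Matérn kernel of smoothness $\nu>1$, whose spectral density is proportional to $(2\nu/l^2+\|s\|^2)^{-\nu-D/2}$. Define

$$\kappa\triangleq 1/2\quad\text{(SE)},\qquad \kappa\triangleq\nu/(2\nu+D)\quad\text{(Matérn)}.$$

The objective $f$ lies in the *reproducing kernel Hilbert space* $\mathcal H_k$, with $\|f\|_k\le B$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise. The cumulative regret is $R_T\triangleq\sum_{t\le T}(\max f-f(x_t))$. For an agent working alone, the minimax value of $\mathbb E R_T$ is $\tilde\Theta(T^{1-\kappa})$ [7, 11].

**Messages.** All agents share a feature map $\phi$ with $\|\phi(x)\|=1$. For even $M$, we use the RFF [10]

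$$\phi(x)=\sqrt{2/M}\,(\cos s_j^\top x,\ \sin s_j^\top x)_{j\le M/2},$$

with frequencies $s_j$ drawn independently from the spectral density. These paired features have unit norm, which [4] obtains by rescaling random-phase features. We also allow the exact GP, denoted by $M=\infty$, for which $\phi(x)\in\ell^2$ lists an orthonormal basis of $\mathcal H_k$.

Consider an agent with inputs $X=(x_1,\dots,x_\tau)$ and outputs $y$. Let $\Phi$ have rows $\phi(x_i)^\top$. A *Thompson sample* is a draw from the posterior under the prior $\mathcal N(0,I)$:

$$\omega\sim\mathcal N(\Sigma^{-1}\Phi^\top y,\ \sigma^2\Sigma^{-1}),\qquad \Sigma\triangleq\Phi^\top\Phi+\sigma^2I. \tag{1}$$

For $M=\infty$, $\omega$ is a Gaussian sequence, and $v^\top\omega$ is defined almost surely for each $v\in\ell^2$.

**Problem Setting.** Each of $N$ agents collects $\tau$ observations and sends $r$ independent Thompson samples, where $1\le r\le N$. FTS uses $r=1$ by default. Unless stated otherwise, all agents observe $f$ itself. Their inputs are private, independent and uniform on $\mathcal X$, similarly to the synthetic experiments of [4].

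The target sees the features and the messages, and then makes $T$ adaptive queries. Define

$$\mathcal R_T^*\triangleq\inf_{\text{target algorithms}}\ \sup_{\|f\|_k\le B}\mathbb E R_T .$$

Positive constants $c,C$ may change between lines. They depend only on $k,D,B,\sigma$ and on the parameter $\eta$ below. The $\tilde{\mathcal O}$ notation hides powers of $\log(2N\tau T)$. We write $u_X\triangleq(u(x_i))_{i\le\tau}$, and $\|u\|_2$ is the norm of $L^2(\mathcal X)$.

## 3 Aggregating Thompson Samples

### 3.1 Thompson Sample Deconvolution (TSD)

Let $A_X\triangleq\Sigma^{-1}\Phi^\top\Phi$ and $A\triangleq\mathbb E_X[A_X]$, so that $0\preceq A\preceq I$. If $f=\phi^\top\theta$, then every message has mean $A\theta$. The target does not know any $A_X$. It does know $A$, which depends only on $\phi$, $\sigma$ and $\tau$.

Let $G\subset\mathcal X$ be the grid of mesh $1/(N\tau)$, and let $L\triangleq\lceil 8\log(|G|N\tau)\rceil$.

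> **Algorithm 1: Thompson Sample Deconvolution (TSD)**
>
> 1. Set $q=\sqrt{Nr}$. If $T>q\tau$, run a single-agent algorithm with regret $\tilde{\mathcal O}(T^{1-\kappa})$ and skip the remaining steps.
> 2. Split the agents into $L$ groups of nearly equal size. Let $\bar\omega_\ell$ be the average of all samples from group $\ell$.
> 3. Set $\hat\theta_\ell=q\,(I+(q-1)A)^{-1}\bar\omega_\ell$.
> 4. In every iteration, query a maximizer over $G$ of $\operatorname{median}_\ell\ \phi(x)^\top\hat\theta_\ell$.

### 3.2 Comparison with Other Uses of the Messages

FTS uses one message at a time. Plain averaging, which is step 3 with $q=1$, reduces the noise but keeps the bias of a single agent. TSD also amplifies the directions that an individual agent has barely learned.

The following heuristic explains the choice of $q$. Consider an eigendirection of the kernel with eigenvalue $\lambda\ll1/\tau$. An agent's data carry Fisher information of order $\tau\lambda$ about the corresponding weight $\theta_j$. Its sample has mean of order $\tau\lambda\theta_j$ and variance close to $1$, so the sample carries information of order $(\tau\lambda)^2$. Thus $N$ samples reveal the direction when $\lambda\gtrsim1/(\tau\sqrt N)$, as would $\tau\sqrt N$ observations.

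## 4 Theoretical Results

The first theorem gives the gain achieved by TSD (see Appendix B for its proof).

**Theorem 1.** *Let $k$ be SE or Matérn. Suppose that $N\ge\log^2\tau$ and $(2N\tau)^{C}\le M\le\infty$. Then*

$$\mathcal R_T^*=\tilde{\mathcal O}\Big(T\,\big(T+\tau\sqrt{Nr}\big)^{-\kappa}\Big).$$

For $r=1$, the unmodified messages of FTS therefore give a gain that is polynomial in $N$. For $r=N$, they give the rate associated with all $N\tau$ observations. TSD uses only the average of each agent's samples, so an agent can instead send one draw from (1) with the covariance divided by $r$. The message length then remains $M$.

Our main result shows that the square root cannot be improved (Appendix C).

**Theorem 2.** *Let $k$ be Matérn, $r=1$ and $\eta>0$. For all $N,\tau,T$ and all $M\le\infty$,*

$$\mathcal R_T^*\ge c\,T\,\big(T+\tau\sqrt N\big)^{-\kappa-\eta}.$$

Theorems 1 and 2 determine the optimal exponent jointly in $N$, $\tau$ and $T$. In particular, the messages stop improving the exponent at the horizon $T=\tau\sqrt N$, whereas raw data improve it until $T=N\tau$. Using more random features does not change this.

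For the SE kernel used in [4], the bound is sharp up to logarithms when $N\le r\tau^2$ (Appendix D).

**Theorem 3.** *Let $k$ be SE and $m\triangleq T+\tau\sqrt{Nr}+N$. For all $N,\tau,T$, all $r\le N$ and all $M\le\infty$,*

$$\mathcal R_T^*\ge c\,T\,m^{-1/2}(\log m)^{-3D/2}.$$

*This holds even if the agents' inputs are revealed to the target.*

For example, let $r=1$, $\log^2\tau\le N\le\tau^2$ and $T\le\tau\sqrt N$, with $M$ large. The optimal regret per iteration is then $\tilde\Theta(\tau^{-1/2}N^{-1/4})$, compared with $\tilde{\mathcal O}(\tau^{-1/2}N^{-1/2})$ from raw data. Reaching the latter rate requires $\tilde\Omega(N)$ samples *from every agent*.

The last theorem allows the agents to choose their inputs adaptively, for instance by running BO (Appendix E).

**Theorem 4.** *Let $k$ be Matérn, $r=1$, $M=\infty$ and $\eta>0$. Suppose that the agents independently run the same policy for $\tau$ iterations. The policy may be adaptive and privately randomized, and it may depend on $N$ and $T$. Then*

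$$\mathcal R_T^*\ge c_\tau\,T\,\big(T+\sqrt N\big)^{-\kappa-\eta},$$

*where $c_\tau>0$ does not depend on $N$, $T$ or the policy.*

Hence, when many agents hold a fixed number of observations each, no common policy gives a better exponent than uniform sampling. The proof also covers finite $M$ for every regular realization of the features (Appendix A), if the worst-case $f$ may depend on that realization.

## 5 Discussion

**Heterogeneity.** The lower bounds use identical agents, so they apply to every larger class of problems. For the upper bound with $M=\infty$, suppose that the agents' objectives have norm at most $B$ and lie within $d$ of $f$ in the supremum norm. Lemma 5 then shows that the bound of Theorem 1 grows by at most $2dT$. We do not claim that TSD has the robustness of FTS when $d$ is unknown.

**Coordination.** The law concerns agents that are not coordinated. If an agent makes one observation at a publicly known input $x$, then $(1+\sigma^2)\phi(x)^\top\omega$ equals $f(x)$ plus Gaussian noise of constant variance. Thus $N$ such agents supply $N$ observations. For this reason, Theorem 4 needs a common policy, and the term $N$ in Theorem 3 cannot be removed when inputs are revealed.

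## 6 Related Works

Later FBO methods average the messages of FTS with added privacy noise [5] or exchange distributions of maximizers [16]. Pavlovic, Salgia and Zhao [9] attain the centralized regret rate using several rounds of communication, shared randomness and different messages.

The closest work is by Szabó and van Zanten [14], who study the white noise model; see [6] for regression. They prove that averaging unadjusted posterior samples is suboptimal. They recover the optimal rate by changing the local likelihood or, as in consensus Monte Carlo [12], the local prior. Their lower bounds concern particular aggregation rules. We keep the local posteriors unchanged, improve on averaging, and bound all aggregation rules. To our knowledge, neither side of the $\tau\sqrt N$ law was known.

Posterior sampling has also been studied as a privacy mechanism [8, 15]. The product $N\tau^2$ appears in federated regression under differential privacy [3], for a different class of channels and with a different exponent.

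Several ingredients of our proofs are borrowed. Bump constructions are standard in BO lower bounds [11]. Writing the score of a message as a conditional expectation is central to [2]. Choosing alternatives that a privately randomized channel cannot detect follows [1]. The sparse tensor approximation in Lemma 8 is due to Smolyak [13], and step 4 of TSD is the usual median of means.

## 7 Conclusion and Future Works

The messages of FTS permit a gain of $\sqrt N$ in effective sample size and, in the regimes above, no more. The loss comes from the sampling noise, since reducing the sampling covariance restores the linear gain at the same message length. Two regimes remain open: the SE kernel with private inputs and $N\gg r\tau^2$, and adaptive agents with $\tau$ growing in $N$.

## Broader Impact

This work is theoretical. Sampling noise also protects an agent's data, so reducing it to gain accuracy should be accompanied by a separate privacy analysis.

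## References

[1] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I. *IEEE Trans. Inf. Theory*, 2020.

[2] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[3] T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

[4] Z. Dai, B. K. H. Low, P. Jaillet. Federated Bayesian optimization via Thompson sampling. *NeurIPS*, 2020.

[5] Z. Dai, B. K. H. Low, P. Jaillet. Differentially private federated Bayesian optimization with distributed exploration. *NeurIPS*, 2021.

[6] A. Hadji, T. Hesselink, B. Szabó. Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150.

[7] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

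[8] T. Maciazek. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.

[9] N. Pavlovic, S. Salgia, Q. Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182.

[10] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[11] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[12] S. Scott et al. Bayes and big data: the consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.*, 2016.

[13] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.

[14] B. Szabó, H. van Zanten. An asymptotic analysis of distributed nonparametric methods. *JMLR*, 2019.

[15] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

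[16] J. Wei, C. Li, S. Wang. GUIDE-FBO: guidance via uncertainty intervention and distributional exchange for federated Bayesian optimization. arXiv:2609.35038.

[17] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## Appendix A. Properties of the Kernels

For the SE kernel, we need a small space that approximates $\mathcal H_k$, and a function orthogonal to that space.

**Lemma 1.** *Let $k$ be SE and $a\triangleq1/(2l)$. For even $p\ge\max\{2,a^2\}$, let $\zeta_p\triangleq C_0(ea^2/(4p))^{p/2}$ with a suitable constant $C_0$. There are a space $\mathcal V_p$ of dimension $p^D$ and a function $h$ such that:*

*(a) every $u\in\mathcal H_k$ is within $\zeta_p\|u\|_k$ of $\mathcal V_p$ in the supremum norm;*

*(b) $\|v\|_\infty\le Cp^D\|v\|_2$ for all $v\in\mathcal V_p$;*

*(c) $h\perp\mathcal V_p$ in $L^2$, $\|h\|_\infty\le1$, $\max h-\min h\ge c$, and $\|h\|_k\le Cp^{1/4}/\zeta_p$.*

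*Proof.* Use the coordinates $z=(x-\frac12\mathbf 1)/l\in[-a,a]^D$. The functions $e^{-\|z\|^2/2}z^j/\sqrt{j!}$, indexed by multi-indices $j$, form an orthonormal basis of $\mathcal H_k$. Let $\mathcal V_p$ consist of $e^{-\|z\|^2/2}$ times the polynomials of degree less than $p$ in each variable.

(a) Write $u=e^{-\|z\|^2/2}F$. By Cauchy–Schwarz, $F$ is entire and $|F(z)|\le\|u\|_ke^{\|z\|^2/2}$ on $\mathbb C^D$. Take the Bernstein ellipse of $[-a,a]$ with parameter $\rho=2\sqrt p/a\ge2$ in the first variable, and with parameter $2$ in the others. On their product, $\|z\|^2\le p+C$. The Chebyshev coefficient of $F$ with index $j$ is therefore at most $C\|u\|_ke^{p/2}\rho^{-j_1}2^{-j_2-\dots-j_D}$ in absolute value. The sum over indices with $j_1\ge p$ is at most $C\|u\|_ke^{p/2}\rho^{-p}$. Repeating this for each variable proves (a).

(b) The orthonormal Legendre polynomial of degree $i$ is bounded by $\sqrt{2i+1}$. The Gaussian factor is bounded above and below on the domain.

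(c) Let $P$ be the monic orthogonal polynomial of degree $p$ for the weight $e^{-z^2}$ on $[-a,a]$. Set $h=e^{-\|z\|^2/2}P(z_1)/\|P\|_\infty$. We have $P(z)=\prod_{i\le p/2}(z^2-\xi_i^2)$ with $\xi_i\in(0,a)$, and the first three claims follow. The coefficient of $z^{p-2i}$ in $P$ is at most $\binom{p/2}{i}a^{2i}$ in absolute value. Hence

$$\|P\|_\infty^2\|h\|_k^2\le\sum_i(p-2i)!\binom{p/2}{i}^2a^{4i}\le p!\sum_i\frac{a^{4i}}{(i!)^2}\le C\,p!.$$

Chebyshev's bound $\|P\|_\infty\ge2(a/2)^p$ and Stirling's formula complete the proof. ∎

For the Matérn kernel, $\mathcal H_k$ is the Sobolev space $H^{\nu+D/2}(\mathcal X)$ with an equivalent norm [17, Chapter 10]. Fix a non-integer $\alpha\in(1,\nu)$ with $\nu/(\nu+\alpha+D)\le\kappa+\eta/2$. Also fix $\alpha'\in(\alpha,\min\{\nu,\lceil\alpha\rceil\})$.

The mean of $(1+\|s\|)^{2\alpha'}$ under the spectral density is finite. Call the features *regular* if $M=\infty$, or if the empirical mean over their frequencies is at most $16$ times this value. By Markov's inequality, they are regular with probability at least $15/16$.

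**Lemma 2.** *Suppose that the features are regular and $0\preceq\Xi\preceq I$. Then $\|\phi^\top v\|_{C^\alpha}\le C\|v\|$ and $\|\phi^\top\Xi\phi\|_{C^\alpha}\le C$. A centered GP $g$ with covariance $\phi(x)^\top\Xi\phi(x')$ satisfies $\mathbb P(\|g\|_{C^\alpha}>u)\le Ce^{-cu^2}$.*

*Proof.* For $|\beta|\le\lfloor\alpha\rfloor$, the moment bound gives $\|\partial^\beta\phi(x)\|\le C$. Averaging over the true or empirical frequencies, it also gives

$$\|\partial^\beta\phi(x)-\partial^\beta\phi(x')\|^2=\mathbb E_s\big[s^{2\beta}|e^{is^\top(x-x')}-1|^2\big]\le C\|x-x'\|^{2(\alpha'-\lfloor\alpha\rfloor)}.$$

This proves the first two claims. The derivatives of $g$ satisfy the same bounds in mean square. Since $\alpha'>\alpha$, Kolmogorov's continuity theorem gives $\mathbb E\|g\|_{C^\alpha}\le C$. Gaussian concentration gives the tail bound. ∎

The upper bound will use the quantity

$$s_m(x)\triangleq\sup\{u(x):\|u\|_k^2+m\|u\|_2^2\le1\}.$$

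**Lemma 3.** *For both kernels and $m\ge1$, $\sup_xs_m(x)\le Cm^{-\kappa}\log^D(2m)$.*

*Proof.* For Matérn, use the Gagliardo–Nirenberg inequality $\|u\|_\infty\le C\|u\|_2^{2\kappa}\|u\|_{H^{\nu+D/2}}^{1-2\kappa}$. For SE, choose $p\le C\log(2m)$ with $\zeta_p\le m^{-1/2}$. Lemma 1(a,b) gives $\|u\|_\infty\le Cp^D(\|u\|_2+\zeta_p\|u\|_k)$. ∎

## Appendix B. Proof of Theorem 1

Fix the features and let $\Gamma\triangleq\int_{\mathcal X}\phi\phi^\top$. To begin with, we bound the expected shrinkage.

**Lemma 4.** $(I-A)^{-1}\succeq I+\tau\Gamma/(1+\sigma^2)$.

*Proof.* Let $W_i=(I+\sigma^{-2}\sum_{j\le i}\phi(x_j)\phi(x_j)^\top)^{-1}$, $\bar W_i=\mathbb EW_i$ and $\Gamma'=\Gamma/(1+\sigma^2)$. The Sherman–Morrison formula and $\phi^\top W_i\phi\le1$ give $\mathbb E[W_{i+1}\mid W_i]\preceq W_i-W_i\Gamma'W_i$. Since $\mathbb E[W_i\Gamma'W_i]\succeq\bar W_i\Gamma'\bar W_i$,

$$\bar W_{i+1}\preceq\bar W_i-\bar W_i\Gamma'\bar W_i\preceq(\bar W_i^{-1}+\Gamma')^{-1}.$$

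The last step is $I-Y\preceq(I+Y)^{-1}$ for $Y=\bar W_i^{1/2}\Gamma'\bar W_i^{1/2}$. Invert, iterate, and use $\bar W_\tau=I-A$. ∎

Let $m=q\tau$ and $\hat s_m^2(x)\triangleq\phi(x)^\top(I+m\Gamma)^{-1}\phi(x)$. Equivalently,

$$\hat s_m(x)=\sup\{\phi(x)^\top v:\|v\|^2+m\|\phi^\top v\|_2^2\le1\}.$$

The next lemma bounds the error of one group.

**Lemma 5.** *Suppose that $L\le N$ and that agent $n$ has objective $\phi^\top\theta_n$ with $\|\theta_n\|\le B$. Let $\bar\theta_\ell$ be the average of $\theta_n$ over group $\ell$. Then*

$$\mathbb E\big(\phi(x)^\top(\hat\theta_\ell-\bar\theta_\ell)\big)^2\le CL\,\hat s_m^2(x).$$

*Proof.* Given $X$, the average of agent $n$'s samples has mean $A_X\theta_n$ and covariance $A_X-A_X^2+(I-A_X)/r$. For every $v$, we have $\operatorname{Var}(v^\top A_X\theta_n)\le B^2\,\mathbb E\|(A_X-A)v\|^2$. The unconditional covariance is therefore at most

$$B^2(\mathbb EA_X^2-A^2)+(A-\mathbb EA_X^2)+(I-A)/r\preceq C(I-A)(A+I/r).$$

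Let $R=(I-A)(I+(q-1)A)^{-1}\preceq I$. The bias of $\hat\theta_\ell$ is $-R\bar\theta_\ell$, which contributes at most $B^2\phi^\top R\phi$.

For $\lambda\in[0,1]$, we have $1+(q-1)\lambda\ge\max\{1,q\lambda\}$, and so

$$\frac{q^2(\lambda+1/r)}{1+(q-1)\lambda}\le q+\frac{q^2}{r}\le2N.$$

A group has at least $N/(2L)$ agents. Hence the covariance of $\hat\theta_\ell$ is at most $CLR$. Finally, Lemma 4 gives

$$R^{-1}=I+q\big((I-A)^{-1}-I\big)\succeq(I+m\Gamma)/(1+\sigma^2).\qquad∎$$

We now prove Theorem 1. By step 1 of TSD, we may assume $T\le m$. Since $N\ge\log^2\tau$, we have $L\le N$ unless $N\tau$ is bounded, in which case the claim is trivial.

First let $M=\infty$, so that $f=\phi^\top\theta$ and $\hat s_m=s_m$. By Lemma 5, each group has error at most $C\sqrt L\,\hat s_m(x)$ at $x$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies this bound on all of $G$, except with probability $|G|e^{-L/8}\le1/(N\tau)$. The function $f$ is bounded by $B$ and is $C$-Lipschitz. Lemma 3 therefore gives expected regret $\tilde{\mathcal O}(m^{-\kappa})$ per iteration.

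For finite $M$, let $\pi$ be Lebesgue measure on $\mathcal X$ plus a unit mass at each point of $G$. Let $\mathsf K$ and $\hat{\mathsf K}$ be the integral operators on $L^2(\pi)$ with kernels $k(x,x')$ and $\phi(x)^\top\phi(x')$. Then

$$\mathbb E\|\mathsf K-\hat{\mathsf K}\|_{\rm HS}^2\le2(1+|G|)^2/M.$$

For $M\ge(2N\tau)^C$, it follows that $\|\mathsf K-\hat{\mathsf K}\|\le(N\tau)^{-2}$, except with probability $1/(N\tau)$.

In $L^2(\pi)$, the compact convex sets $\{u:\|u\|_k\le1\}$ and $\{\phi^\top v:\|v\|\le1\}$ have support functions $\langle\cdot,\mathsf K\,\cdot\rangle^{1/2}$ and $\langle\cdot,\hat{\mathsf K}\,\cdot\rangle^{1/2}$. On the above event, their Hausdorff distance is thus at most $1/(N\tau)\le m^{-1/2}$. This has two consequences:

- On $G$, we have $\hat s_m\le\sqrt5\,s_m+1/(N\tau)$.
- Some $\phi^\top\theta$ with $\|\theta\|\le B$ is within $B/(N\tau)$ of $f$, both in $L^2(\mathcal X)$ and at every point of $G$.

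By Pinsker's inequality, replacing $f$ by $\phi^\top\theta$ changes the law of all agents' data by at most $C(N\tau)^{-1/2}$ in total variation. The preceding argument now applies, with additional errors of order at most $m^{-\kappa}$ per iteration. ∎

## Appendix C. Proof of Theorem 2

All three lower bounds use the following reduction. Let $Q_f$ be the law of everything that the target receives before its first query.

**Lemma 6.** *Let $(f_j)_{j\in\mathcal J}$ satisfy $|\mathcal J|\ge2$ and $\|f_j\|_k\le B$. Let $\mathcal C_j$ be disjoint sets such that $\max f_j-f_j\ge\Delta$ outside $\mathcal C_j$. Suppose that*

$$\operatorname*{avg}_j\mathrm{TV}(Q_{f_j},Q_0)\le\frac18,\qquad\sup_x\ \operatorname*{avg}_jf_j(x)^2\le\frac{\sigma^2}{16T}.$$

*Then $\mathcal R_T^*\ge T\Delta/4$.*

*Proof.* Let $P_{u,v}$ be the law of the target's history when the agents observe $u$ and the target observes $v$. Data processing gives $\mathrm{TV}(P_{f_j,f_j},P_{0,f_j})\le\mathrm{TV}(Q_{f_j},Q_0)$. Moreover,

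$$\operatorname*{avg}_j\mathrm{KL}(P_{0,0}\|P_{0,f_j})=\frac1{2\sigma^2}\mathbb E_{0,0}\sum_{t\le T}\operatorname*{avg}_jf_j(x_t)^2\le\frac1{32}.$$

By Pinsker's inequality, the average distance between $P_{f_j,f_j}$ and $P_{0,0}$ is at most $1/4$. Hence $\operatorname{avg}_jP_{f_j,f_j}(x_t\in\mathcal C_j)\le1/|\mathcal J|+1/4\le3/4$ for every $t$. ∎

Next, we construct oscillating bumps. Fix a smooth function $h$ supported inside the unit cube, with $\max h=\|h\|_\infty=1$, that is orthogonal to all polynomials of degree at most $\lfloor\alpha\rfloor$. A suitable multiple of a derivative of order $\lceil\alpha\rceil$ of a bump function has these properties.

Given $m\ge1$ and $\delta\in(0,1]$, define

$$1/w\triangleq\lceil8m^{1/(\nu+\alpha+D)}\rceil,\qquad\varepsilon\triangleq\delta w^\nu.$$

Then

$$m\varepsilon w^{D+\alpha}\le\delta,\qquad m\varepsilon^2w^D\le\delta^2,\qquad c\,\delta\,m^{-\kappa-\eta/2}\le\varepsilon\le w^\alpha. \tag{2}$$

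Partition $\mathcal X$ into $w^{-D}$ cubes $\mathcal C_j$ of side $w$. Let $h_j$ be $h$ rescaled to $\mathcal C_j$, with height $1$. For all coefficient vectors $b$ and all $F\in C^\alpha$,

$$\Big\|\sum_jb_jh_j\Big\|_k\le Cw^{-\nu}\|b\|,\qquad\Big|\int h_jF\Big|\le Cw^{D+\alpha}\|F\|_{C^\alpha}. \tag{3}$$

For the first inequality, disjointness of the supports bounds the $H^i$ norm by $Cw^{D/2-i}\|b\|$ for integers $i$. Interpolation extends this to $i=\nu+D/2$. For the second, subtract a Taylor polynomial from $F$.

For Theorem 2, take $m=T+\tau\sqrt N$ and $f_j=\varepsilon h_j$. Consider the path $f=sf_j$ for $s\in[0,1]$. The score of one agent's data with respect to $s$ is

$$S=\sigma^{-2}\sum_{i\le\tau}f_j(x_i)(y_i-f(x_i)).$$

Its variance is of order $\tau\varepsilon^2w^D$. The next lemma shows that the message retains only about the square of this.

**Lemma 7.** *For regular features and all $s\in[0,1]$, $\ \mathbb E\big(\mathbb E[S\mid\omega]\big)^2\le C(\tau\varepsilon w^{D+\alpha})^2$.*

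*Proof.* Write $(x,y)$ for the last observation and $\mathcal D'$ for the others. By exchangeability,

$$\mathbb E[S\mid\omega]=\tau\sigma^{-2}\,\mathbb E[f_j(x)(y-f(x))\mid\omega]. \tag{4}$$

Let $g=\phi^\top\omega$. Let $\mu$ and $v$ be the posterior mean and variance functions given $\mathcal D'$, so that $0\le v\le1$. Write $\varphi_u$ for the $\mathcal N(0,u)$ density. By Bayes' rule, the full posterior has density $\varphi_{\sigma^2}(y-g(x))/\varphi_{\sigma^2+v(x)}(y-\mu(x))$ relative to the posterior given $\mathcal D'$. Therefore, given $(\omega,\mathcal D')$, the pair $(x,y)$ has density proportional to

$$\frac{\varphi_{\sigma^2}(y-f(x))\ \varphi_{\sigma^2}(y-g(x))}{\varphi_{\sigma^2+v(x)}(y-\mu(x))}.$$

As a function of $y$, this is Gaussian with precision $2/\sigma^2-1/(\sigma^2+v(x))\in[\sigma^{-2},2\sigma^{-2}]$. Let $e^{U(x)}$ be its integral over $y$, and let $V(x)$ be the resulting conditional mean of $y-f(x)$. Then

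$$\mathbb E[f_j(x)(y-f(x))\mid\omega,\mathcal D']=\frac{\int f_jVe^U}{\int e^U}. \tag{5}$$

The functions $U$ and $V$ are polynomials in $(f(x),g(x),\mu(x))$, of degrees two and one respectively. Their coefficients are smooth functions of $v(x)$. Let $U_0,V_0$ be the same expressions with the argument $f(x)$ replaced by $0$. Set $Z=1+\|g\|_{C^\alpha}+\|\mu\|_{C^\alpha}$. Since $\|v\|_{C^\alpha}\le C$ by Lemma 2,

$$\|U_0\|_{C^\alpha}\le CZ^2,\quad\|V_0\|_{C^\alpha}\le CZ,\quad|U-U_0|\le C\varepsilon Z,\quad|V-V_0|\le C\varepsilon.$$

Subtract $\max U_0$ from both $U$ and $U_0$, which leaves (5) unchanged. As $U_0$ is $CZ^2$-Lipschitz, we now have $\int e^{U_0}\ge cZ^{-2D}$. It follows that

$$\int e^U\ge e^{-CZ},\qquad\|V_0e^{U_0}\|_{C^\alpha}\le e^{CZ},\qquad|Ve^U-V_0e^{U_0}|\le\varepsilon e^{CZ}.$$

By (2) and (3), the absolute value of (5) is at most

$$e^{CZ}(\varepsilon w^{D+\alpha}+\varepsilon^2w^D)\le2e^{CZ}\varepsilon w^{D+\alpha}.$$

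It remains to bound the exponential moments of $Z$. Given $X$, the mean of $\omega$ is $\Sigma^{-1}\Phi^\top f_X$, which has norm at most $\|f_X\|/(2\sigma)$. Its covariance is $I-A_X^2\preceq I$. The weights of $\mu$ obey the same two upper bounds. Also, by (2),

$$\mathbb Ee^{\|f_X\|^2}\le\big(1+w^D(e^{\varepsilon^2}-1)\big)^\tau\le e^2.$$

Lemma 2 now bounds $\mathbb Ee^{uZ}$ by a constant for every fixed $u$. Equation (4) and Jensen's inequality complete the proof. ∎

Finally, fix regular features and an event $E$ determined by the $N$ messages. The scores $S_n$ of different agents are independent and centered. Hence

$$\Big|\frac{d}{ds}\mathbb P_s(E)\Big|=\Big|\mathbb E_s\Big[\mathbf 1_E\sum_{n\le N}\mathbb E_s[S_n\mid\omega_n]\Big]\Big|\le C\sqrt N\,\tau\varepsilon w^{D+\alpha}\le C\delta.$$

Integrating over $s$ and accounting for irregular features gives $\mathrm{TV}(Q_{f_j},Q_0)\le1/16+C\delta$. For a small constant $\delta$, (2) and (3) verify the remaining conditions of Lemma 6 with $\Delta=\varepsilon$. This proves Theorem 2. ∎

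## Appendix D. Proof of Theorem 3

Take the smallest $p$ allowed in Lemma 1 for which $\zeta_p^2\le\sigma^2/(2m)$. Then $p\le C\log m$. Since $\zeta_p/\zeta_{p+2}\le Cp$, minimality also gives $1/\zeta_p\le Cp\sqrt m$.

Let $h$ be as in Lemma 1, and set

$$f_\pm=\pm\varepsilon h,\qquad\varepsilon=\delta p^{-3D/2}m^{-1/2}.$$

Then $\|f_\pm\|_k\le C\delta$ and $f_\pm^2\le\delta^2/T$. Splitting $\mathcal X$ at the level $(\max h+\min h)/2$ gives the two sets in Lemma 6, with $\Delta\ge c\varepsilon$. It remains to bound the information in the messages.

Condition on the features and on one agent's inputs. Let $\hat K=\Phi\Phi^\top$ and $W=\hat K(\hat K+\sigma^2I)^{-1}$. Given $y$, the vector $\Phi\omega$ has law $\mathcal N(Wy,\sigma^2W)$, and the law of $\omega$ given $\Phi\omega$ does not depend on $y$. The average of the $r$ vectors $\Phi\omega$ is therefore sufficient. Its law is $\mathcal N(Wf_X,\sigma^2(W^2+W/r))$.

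With $\lambda=\sigma^2/r$, the KL divergence between the laws under $f_\pm$ and $0$ is

$$\frac{\varepsilon^2}{2\sigma^2}h_X^\top W(W+I/r)^{-1}h_X\le\frac{\varepsilon^2}{2\sigma^2}h_X^\top\hat K(\hat K+\lambda I)^{-1}h_X.$$

The right side is concave in $\hat K$, and the mean of $\hat K$ over the features is the exact kernel matrix $K$. By Jensen's inequality, it suffices to bound the mean of

$$h_X^\top K(K+\lambda I)^{-1}h_X=\max_{u\in\mathcal H_k}\big\{2h_X^\top u_X-\|u_X\|^2-\lambda\|u\|_k^2\big\}. \tag{6}$$

Write $u=v+e$ with $v\in\mathcal V_p$ and $\|e\|_\infty\le\zeta_p\|u\|_k$. Since $m\ge r\tau$, we have $\|e_X\|^2\le\lambda\|u\|_k^2/2$. We also have $\|u_X\|^2\ge\frac12\|v_X\|^2-\|e_X\|^2$. Let $P_X$ be the orthogonal projection onto $\{v_X:v\in\mathcal V_p\}$. The expression maximized in (6) is then at most

$$\Big(2h_X^\top v_X-\tfrac12\|v_X\|^2\Big)+\Big(2\tau\zeta_p\|u\|_k-\tfrac\lambda2\|u\|_k^2\Big)\le2\|P_Xh_X\|^2+\frac{r\tau^2}{m}.$$

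Let $\psi$ list an $L^2$-orthonormal basis of $\mathcal V_p$, and let $\hat\Gamma=\tau^{-1}\sum_i\psi(x_i)\psi(x_i)^\top$. Lemma 1(b) gives

$$\mathbb E\|\hat\Gamma-I\|_F^2\le\mathbb E\|\psi(x_1)\|^4/\tau\le Cp^{3D}/\tau.$$

If $\hat\Gamma\succeq I/2$, then $\|P_Xh_X\|^2\le(2/\tau)\|\sum_ih(x_i)\psi(x_i)\|^2$. This upper bound has mean at most $2p^D$, because $h\perp\mathcal V_p$. The complementary event has probability at most $Cp^{3D}/\tau$, and on it $\|P_Xh_X\|^2\le\tau$. Thus $\mathbb E\|P_Xh_X\|^2\le Cp^{3D}$.

The agents are independent given the features. Summing over them gives

$$\mathrm{KL}(Q_{f_\pm}\|Q_0)\le C\varepsilon^2\big(Np^{3D}+Nr\tau^2/m\big)\le C\varepsilon^2p^{3D}m=C\delta^2.$$

Here $Q_f$ includes the inputs. Pinsker's inequality and Lemma 6, with a small constant $\delta$, prove Theorem 3. ∎

## Appendix E. Proof of Theorem 4

In this appendix, constants may also depend on $\tau$, but never on the policy. Let $m=\max\{T+\sqrt N,m_0\}$ for a large constant $m_0$, and let $\Lambda=\lceil\log m\rceil$. Use $w,\varepsilon,h_j$ from Appendix C, with $\delta\le1/\Lambda$ to be chosen later.

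Unless indicated otherwise, probabilities refer to one agent's data $\mathcal D=(x_i,y_i)_{i\le\tau}$ and message $\omega$ under $f=0$. Let $g=\phi^\top\omega$, and call $\omega$ *good* if $\|g\|_{C^\alpha}\le\Lambda$. Let $\mathcal B=(\mathcal X\times[-\Lambda,\Lambda])^\tau$. Let $\mathcal G$ be the event that $\omega$ is good and $\mathcal D\in\mathcal B$.

The outputs $y_i$ are independent $\mathcal N(0,\sigma^2)$ variables under every policy. Given $\mathcal D$, the mean of $\omega$ has norm at most $\|y\|/(2\sigma)$, and its covariance is at most $I$. Lemma 2 gives

$$\mathbb P(\mathcal G^c)\le Ce^{-c\Lambda^2}. \tag{7}$$

The next lemma places the conditional laws of the data near a space whose dimension is smaller than the number of bumps.

**Lemma 8.** *There are a probability measure $\bar P$ on $\mathcal B$ and a function space $\mathcal E$ of dimension at most $w^{-D}/64$ with the following property. For every good $\omega$, the law of $\mathcal D$ given $\omega$, restricted to $\mathcal B$, has a $\bar P$-density $p_\omega\le\Lambda^C$. This density is within $\Lambda^Cw^\alpha$ of $\mathcal E$ in the supremum norm.*

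*Proof.* Let $F(x,y)=\exp\big((yg(x)-g(x)^2/2)/\sigma^2\big)$. Relative to the prior, the posterior has density $\prod_iF(x_i,y_i)/z(\mathcal D)$. The normalizer satisfies $z(\mathcal D)\ge e^{-\tau/(2\sigma^2)}$ by Jensen's inequality. The law of $\mathcal D$ given $\omega$ is therefore proportional to $\prod_iF(x_i,y_i)\,\rho(d\mathcal D)$, where the finite measure $\rho(d\mathcal D)=\mathbb P(d\mathcal D)/z(\mathcal D)$ does not depend on $\omega$.

*The reference measure.* Cut $\mathcal X\times[-\Lambda,\Lambda]$ into *tiles*, each a cube of side $\Lambda^{-2}$ times an interval of length $\Lambda^{-1}$. A *cell* is a product of $\tau$ tiles, so there are at most $\Lambda^C$ cells. Let $\bar P$ be the average of the normalized restrictions of $\rho$ to the cells of positive mass. Set $p_\omega=0$ on the other cells.

On each cell, $p_\omega$ is a constant times $\prod_iF(x_i,y_i)$. For good $\omega$, $\log F$ varies by at most $C$ on a tile. Thus $p_\omega$ varies by a bounded factor on a cell. Each cell of positive mass has $\bar P$-mass at least $\Lambda^{-C}$, and $\int p_\omega\,d\bar P\le1$. Hence $p_\omega\le\Lambda^C$.

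*One factor.* Fix an integer $0\le J\le2\Lambda$. For $0\le\ell\le J$, divide the cube of each tile into $2^{\ell D}$ equal subcubes. Let $E_\ell$ contain the functions that, on each resulting piece, are polynomials of degree at most $\lfloor\alpha\rfloor$ in $x$ and at most $\Lambda$ in $y$. These spaces are nested, and $\dim E_\ell\le\Lambda^C2^{\ell D}$. We claim that some $F_\ell\in E_\ell$ satisfies

$$|F_\ell-F|\le\Lambda^C2^{-\ell\alpha}F. \tag{8}$$

On a tile whose interval starts at $y_0$, write

$$F(x,y)=F(x,y_0)\exp\big((y-y_0)g(x)/\sigma^2\big).$$

The last exponent has $C^\alpha$ norm at most $\sigma^{-2}$ in $x$. Truncating its exponential series at degree $\Lambda$ causes a relative error of at most $C^\Lambda/\Lambda!$, which is below $2^{-J\alpha}$ for large $m_0$. The truncated function is a polynomial in $y$. For each $y$, its $C^\alpha$ norm on the tile's cube is at most $\Lambda^C$ times the minimum of $F$ on the tile. Taylor expansion in $x$ on each subcube gives (8).

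*The product.* Put $G_0=F_0$, $G_\ell=F_\ell-F_{\ell-1}$ for $1\le\ell\le J$, and $G_{J+1}=F-F_J$. Then $F=\sum_\ell G_\ell$ and $|G_\ell|\le\Lambda^C2^{-\ell\alpha}F$. Expand $\prod_iF(x_i,y_i)$ into $(J+2)^\tau$ terms. Those with $\ell_1+\dots+\ell_\tau\le J$ belong to

$$\mathcal E\triangleq\sum_{\ell_1+\dots+\ell_\tau\le J}E_{\ell_1}\otimes\dots\otimes E_{\ell_\tau},\qquad\dim\mathcal E\le\Lambda^{C_1}2^{JD}.$$

The remaining terms sum to at most $\Lambda^C2^{-J\alpha}\prod_iF(x_i,y_i)$ in absolute value. The space $\mathcal E$ is closed under multiplication by functions that are constant on cells. Hence $p_\omega$ is within $\Lambda^C2^{-J\alpha}$ of $\mathcal E$.

Take the largest $J$ with $\Lambda^{C_1}2^{JD}\le w^{-D}/64$. For large $m_0$, it satisfies $0\le J\le2\Lambda$ and $2^{-J}\le\Lambda^Cw$. ∎

Next, we adjust the bumps so that their scores are orthogonal to $\mathcal E$. For an objective $f$, let $S_f=\sigma^{-2}\sum_if(x_i)y_i$. Define

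$$\mathcal I=\Big\{j:\ \mathbb E_{\bar P}\sum_i\mathbf 1\{x_i\in\mathcal C_j\}\le2\tau w^D\Big\}.$$

Markov's inequality gives $|\mathcal I|\ge w^{-D}/2$. For $b\in\mathbb R^{\mathcal I}$, let $f^b=\varepsilon\sum_jb_jh_j$. Then

$$\mathbb E_{\bar P}\|f^b_X\|^2\le2\tau\varepsilon^2w^D\|b\|^2. \tag{9}$$

The linear map $\mathsf S:b\mapsto S_{f^b}\in L^2(\bar P)$ therefore satisfies $\|\mathsf S\|^2\le\Lambda^C\varepsilon^2w^D$.

Let $\Pi$ be the orthogonal projection onto $\{b:\mathsf Sb\perp\mathcal E\}$. For the standard basis $(e_j)$, we have $\sum_j\|e_j-\Pi e_j\|^2\le\dim\mathcal E\le w^{-D}/64$. Consequently,

$$\mathcal J=\{j\in\mathcal I:\|e_j-\Pi e_j\|\le1/4\}$$

has at least $w^{-D}/4\ge2$ elements. For $j\in\mathcal J$, set $f_j=f^{\Pi e_j}$. These functions have the following properties:

- $\|f_j\|_k\le C\delta$, by (3).
- $\max f_j\ge3\varepsilon/4$, while $|f_j|\le\varepsilon/4$ outside $\mathcal C_j$.
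- $\sum_jf_j(x)^2\le\varepsilon^2$ for every $x$, since the rows of $\Pi$ have norm at most $1$. By (2), $\operatorname{avg}_jf_j(x)^2\le4\delta^2/T$.

It remains to bound the information in the messages. The policy's factors cancel in the likelihood ratio of $\mathcal D$ under $f_j$ and $0$, which equals

$$\mathcal L_j=\exp\big(S_{f_j}-\|(f_j)_X\|^2/(2\sigma^2)\big).$$

The $\chi^2$ divergence of one message is $\chi_j^2=\mathbb E(\mathbb E[\mathcal L_j-1\mid\omega])^2$. We split $\mathcal L_j-1$ into three terms.

Firstly, $\mathbb E\mathcal L_j^4\le e^{6\tau\varepsilon^2/\sigma^2}\le C$. By (7) and Cauchy–Schwarz, the term $(\mathcal L_j-1)\mathbf 1_{\mathcal G^c}$ has second moment at most $Ce^{-c\Lambda^2}$.

Secondly, on $\mathcal B$ we have $|S_{f_j}|\le C\varepsilon\Lambda\le C$, and so $|\mathcal L_j-1-S_{f_j}|\le C\Lambda^2\|(f_j)_X\|^2$. Lemma 8 and (9) give

$$\big|\mathbb E[(\mathcal L_j-1-S_{f_j})\mathbf 1_{\mathcal G}\mid\omega]\big|\le\Lambda^C\varepsilon^2w^D\le\Lambda^C\varepsilon w^{D+\alpha}.$$

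Thirdly, for good $\omega$, let $\tilde p_\omega\in\mathcal E$ be the approximation from Lemma 8. Since $S_{f_j}\perp\mathcal E$,

$$\sum_{j\in\mathcal J}\mathbb E[S_{f_j}\mathbf 1_{\mathcal G}\mid\omega]^2=\sum_{j\in\mathcal J}\langle\mathsf S\Pi e_j,\,p_\omega-\tilde p_\omega\rangle_{\bar P}^2\le\|\mathsf S\|^2\|p_\omega-\tilde p_\omega\|_\infty^2\le\Lambda^C\varepsilon^2w^{D+2\alpha}.$$

Divide the last bound by $|\mathcal J|$ and combine the three terms. Using $N\le m^2$ and (2), we obtain

$$N\operatorname*{avg}_j\chi_j^2\le\Lambda^C(m\varepsilon w^{D+\alpha})^2+Cm^2e^{-c\Lambda^2}\le\Lambda^C\delta^2+Cm^2e^{-c\Lambda^2}.$$

Choose $\delta=\Lambda^{-C_2}$, with $C_2$ and $m_0$ large enough that this is at most $1/32$ and the other conditions of Lemma 6 hold. Since $\mathrm{KL}(Q_{f_j}\|Q_0)\le N\chi_j^2$, Pinsker's inequality gives $\operatorname{avg}_j\mathrm{TV}(Q_{f_j},Q_0)\le1/8$. Lemma 6 applies with

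$$\Delta=\varepsilon/2\ge c\,\Lambda^{-C_2}m^{-\kappa-\eta/2}\ge c_\tau\big(T+\sqrt N\big)^{-\kappa-\eta},$$

which proves Theorem 4. ∎
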